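\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\begin{document}
\title{The Exact State Dimension Needed to Go Beyond Commuting Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Godavarti's directional monoidal structures satisfy the interchange law by assigning fixed commuting operators to the axes of an array. We determine exactly how large the state must be before any other composition rule is possible. Consider an arbitrary real-analytic rule on $D\ge2$ axes that is associative and satisfies interchange. If, for a single $n\ge2$, it stores a cube of side $n$ in at most $2n^{D-1}-n^{D-2}$ numbers, then in the interior of an array it is locally equivalent to a sum twisted by commuting operators. With one more number this is false.

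We find the corresponding threshold for every shape with sides at least two. It is attained by a content-dependent scan when the longest side is unique, and by a two-parameter iterated sum otherwise. We also prove that the effective state dimension of every rule is eventually an integer polynomial in the side lengths. A rule that goes beyond commuting generators therefore needs either at least one number per entry, or asymptotically $\gamma n^{D-1}$ numbers for an integer $\gamma\ge2$.
\end{abstract}

\section{Introduction}
In the framework of Godavarti \cite{G1}, each entry of a sequence may carry its own operator. On two or more axes the operators are fixed and commute, so that an array $x$ is represented by
\begin{equation}\label{eq:sum}
\Sigma(x)=\sum_p R^p\,v(x_p),\qquad R^p=R_1^{p_1}\cdots R_D^{p_D}.
\end{equation}
Interchange alone does not force this form, since concatenation of whole arrays also satisfies it. The question is how much storage an improvement requires. Let $m=(m_1,\dots,m_D)$ be a shape with all sides at least two, let $|m|=m_1\cdots m_D$, and let $n\ge n'$ be its two largest sides. We prove that the least state dimension at this shape, among analytic rules that do not reduce to \eqref{eq:sum} in the interior, is
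\begin{equation}\label{eq:theta}
\theta(m)=\begin{cases}
2|m|/n & \text{if } n>n',\\[2pt]
2|m|/n-|m|/n^2+1 & \text{if } n=n'.
\end{cases}
\end{equation}
This equals $2\min(H,W)$ for an $H\times W$ image and $2n^2-n+1$ for an $n\times n\times n$ volume. Thus commuting generators remain unavoidable even when the state is almost twice as large as a whole face of the array. The rules may be nonlinear and may vary with the shape, and no bound is assumed at any shape other than $m$.

\section{Background and Related Work}
\subsection{Interchange and Commutativity}
The Eckmann--Hilton argument \cite{EH} makes two unital operations commutative when they satisfy interchange, and weaker commutation laws hold without units \cite{Kock}. These results concern operations defined on all pairs. They do not apply when shapes must match, as in \cite{G1} and the later work \cite{G2}, where commuting generators provide independence of the order of the axes.

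\subsection{Additive Representations}
The closest classical converse is the solution of the generalized bisymmetry equation by Acz\'el and Maksa \cite{AM}. Under solvability assumptions, aggregation by rows agrees with aggregation by columns only when both come from a commutative group. Our states can grow with the shape, we assume no solvability, and non-additive solutions do exist. Our test for additivity is a vector-valued form of Leontief's separability condition \cite{Leo}.

\subsection{Two-Parameter Signatures}
Surface holonomy and double functors give non-commutative compositions of images \cite{LO,CDET,Diehl}. There, adjacent pieces must have matching edge data, whereas here the blocks are disjoint and arbitrary. The quadratic statistic in Section~\ref{sec:sum} is one of the iterated sums studied by Diehl and Schmitz \cite{DS}, applied to entries in place of increments. Our contribution concerning it is its extremality.

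\subsection{Algebraic and Geometric Tools}
Counting leading terms is the standard route to dimension polynomials in difference algebra \cite{Levin}. We use Dickson's lemma, which says that every subset of $\Z_{\ge0}^s$ has finitely many minimal elements. The two connections in Section~\ref{sec:one} imitate the left and right flat connections of a Lie group. Moving a dependence around a given site is an idea familiar from Schmidt's work on cocycles of higher-dimensional shifts \cite{Schmidt}.

\section{The One-Dimensional Case}\label{sec:1d}
Take the rule $(a,A)\circ(b,B)=(a+Ab,AB)$ of \cite{G1} with scalar components, and embed an entry $x$ as $(1,x)$. Four entries compose to
\[
(a,A)=(1+x_1+x_1x_2+x_1x_2x_3,\;x_1x_2x_3x_4).
\]
Put $u=\partial_3-(x_4/x_3)\partial_4$. Then $u(A)=0$ and $u(a)=x_1x_2$, so the vector field
\begin{equation}\label{eq:w}
w=x_1\partial_1-x_4\partial_4-(x_2^{-1}+1+x_3)\,u
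\end{equation}
preserves both components. It does not move $x_2$. Differentiating its coefficients in $x_2$ gives $x_2^{-2}u$, which does not preserve the state.

This cannot happen for \eqref{eq:sum}. Whether changes to some entries cancel in a sum does not depend on the other entries. We will see that this property characterizes commuting generators.

\section{Theorems and Proofs}
\subsection{Composition of Embeddings}
Fix $D\ge2$. A \emph{composition system} consists of:
\begin{itemize}
\item a nonempty connected open set $X\subseteq\R^k$ of entries;
\item an open set of states $S_m\subseteq\R^{d(m)}$ for each shape $m\in\Z_{\ge1}^D$;
\item an analytic map $X\to S_{(1,\dots,1)}$;
\item analytic maps $\circ_i:S_m\times S_{m'}\to S_{m''}$, whenever the three shapes agree off axis $i$ and $m''_i=m_i+m'_i$.
\end{itemize}
Each $\circ_i$ is associative, and for $i\ne j$ and matching shapes we require
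\[
(a\circ_i b)\circ_j(c\circ_i d)=(a\circ_j c)\circ_i(b\circ_j d).
\]
An array $x\in X^B$ on a box $B\subset\Z^D$ then has a state $E_B(x)$, obtained by composing along the axes in any order. A subbox can be cut out of a box by at most $2D$ cuts. Hence, for $B\subseteq B'$, there is an analytic map $\Phi$ with
\begin{equation}\label{eq:factor}
E_{B'}(x,y)=\Phi(E_B(x),y),\qquad x\in X^B,\ y\in X^{B'\setminus B}.
\end{equation}
The \emph{effective dimension} $r(m)\le d(m)$ is the maximal rank of the Jacobian of $E_B$ for a box of shape $m$.

\paragraph{Additive systems.}
We call the system \emph{additive} if there are
\begin{itemize}
\item a real vector space $M$ with commuting invertible operators $R_1,\dots,R_D$,
\item a dense open set $U\subseteq X$ and an analytic map $v$ from $U$ to a finite-dimensional subspace of $M$,
\item an integer $L\ge0$,
\end{itemize}
with the following property. Put $\Sigma_B(x)=\sum_{p\in B}R^pv(x_p)$, and let $B'$ be any box containing all sites within distance $L$ of the box $B$. Then for $x$ in a dense open subset of $U^B$ and every tangent vector $\xi$,
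\begin{equation}\label{eq:add}
d\Sigma_B(x)\xi=0\iff dE_{B'}(x,y)(\xi,0)=0\ \text{ for all }y\in X^{B'\setminus B}.
\end{equation}
By the constant rank theorem, this says that near a generic block, two blocks are interchangeable in every surrounding exactly when they have the same sum \eqref{eq:sum}.

The margin $L$ is needed because a system can run a one-dimensional scan along an edge of the array at constant cost. The local formulation accommodates the product of all entries, for which $v(x)=\log|x|$. The space $M$ may be infinite-dimensional, as it is when the state lists all row sums.

\paragraph{Relations.}
A \emph{variable} is a pair $\alpha=(p,a)$, with \emph{site} $p\in\Z^D$ and \emph{channel} $1\le a\le k$. For a finite set $S$ of sites, let $K_S$ be the field of fractions of the analytic functions on $X^S$. Let $K=\bigcup_SK_S$. An element of $K$ whose derivatives in all variables outside $S$ vanish lies in $K_S$, as one sees by fixing those variables. In particular the constants are $K_\emptyset=\R$.

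Let $T=\bigoplus_\alpha K\partial_\alpha$ be the space of finitely supported vector fields, and let $T_S$ consist of those supported on $S$. We write $u\cdot w$ for the result of applying $u$ to the coefficients of $w$, so that $[u,w]=u\cdot w-w\cdot u$. The space of \emph{relations} is
\[
\N=\{u\in T:\ u\in T_B\text{ and }u(E_B)=0\text{ for some box }B\}.
\]
By \eqref{eq:factor}, every larger box then works too. So $\N$ is a $K$-subspace, closed under Lie brackets and translations. Put
\[
Q=T/\N,\qquad \omega:T\to Q,\qquad e_\alpha=\omega(\partial_\alpha),\qquad Q_S=\omega(T_S).
\]
Translation by $p$ induces a semilinear bijection $\sigma^p$ of $Q$. Spans and dimensions are over $K$ unless stated otherwise.

For a box $B$ of shape $m$, let $\N_B$ consist of the fields in $T_B$ that have coefficients in $K_B$ and annihilate $E_B$. Its $K$-span has codimension $r(m)$ in $T_B$. Consequently
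\begin{equation}\label{eq:rho}
\rho(m):=\dim Q_B\le r(m).
\end{equation}

\subsection{Growth of the State}
Order the variables lexicographically. The \emph{leading variable} of a nonzero field is the largest one with a nonzero coefficient. The dimension of a finite-dimensional space of fields is the number of its leading variables, and any subfamily realizing all of them spans the space.

\begin{theorem}[Polynomial Growth]\label{thm:growth}
For every composition system there are finitely many integers $c_j$ and vectors $h_j\in\Z_{\ge0}^D$ such that, for all shapes $m$,
\[
r(m)=\sum_jc_j\prod_{i=1}^D\max(m_i-h_{j,i},0).
\]
Moreover, either $r(m)\ge|m|$ for every $m$, or $r(n,\dots,n)=O(n^{D-1})$.
\end{theorem}

\begin{proof}
For $s,t\in\Z_{\ge0}^D$ write $[-s,t]$ for the box with these opposite corners. Let $I_a$ be the set of $(s,t)$ for which $(0,a)$ is a leading variable of $\N_{[-s,t]}$. It is closed upwards by \eqref{eq:factor}. Counting the variables that are not leading, and translating each to the origin, gives
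\[
r(m)=\sum_{a=1}^k\#\{(s,t)\notin I_a:\ s_i+t_i+1=m_i\text{ for all }i\}.
\]
By Dickson's lemma, $I_a$ is a finite union of translated orthants. By inclusion--exclusion, the indicator of its complement is an integer combination of indicators of such orthants. The orthant with vertex $(s,t)$ contributes $\prod_i\max(m_i-s_i-t_i,0)$, which proves the formula.

If some $I_a$ is empty, that channel contributes $|m|$. Otherwise only sites within a bounded distance of the boundary contribute.
\end{proof}

\begin{lemma}[Local Generators]\label{lem:local}
Fix any basis of $\Z^D$. There is a finite set $\mathcal F\subset\N$ such that, for every box $B$ in these coordinates, $\N\cap T_B$ is spanned by the translates of members of $\mathcal F$ that are supported in $B$.
\end{lemma}

\begin{proof}
For each channel $a$, consider the pairs $(s,t)$ for which $(0,a)$ is a leading variable of $\N\cap T_{[-s,t]}$. Choose a witnessing relation for each of the finitely many minimal pairs. The translates of these relations inside $B$ realize all leading variables of $\N\cap T_B$.
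\end{proof}

\subsection{A Criterion for Commuting Generators}
The property suggested by Section~\ref{sec:1d} is
\begin{equation}\label{eq:P}
\partial_\alpha\cdot w\in\N\quad\text{whenever }w\in\N\text{ has no component at the site of }\alpha.\tag{P}
\end{equation}
We need two observations before relating it to additivity.

\paragraph{Moving a class.}
Suppose that a nonzero relation uses only channel $a$, and that a linear form $\ell:\Z^D\to\Z$ is injective on its support. Solving for the term with the smallest value of $\ell$, and translating, expresses every $e_{p,a}$ through classes with larger $\ell$. By repetition we can make $\ell$ as large as we wish on all terms. Using the other extreme term, we can make it as small as we wish.

\paragraph{Connections.}
A \emph{connection} is a family of additive maps $\nabla_\alpha:Q\to Q$ with $\nabla_\alpha(fz)=(\partial_\alpha f)z+f\nabla_\alpha z$. Its \emph{form} is the $K$-bilinear map $h:T\times T\to Q$ given by $h(\partial_\alpha,\partial_\beta)=\nabla_\alpha e_\beta$. Differentiating $\omega(w)=0$ gives
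\begin{equation}\label{eq:h}
h(u,w)=-\omega(u\cdot w)\qquad(u\in T,\ w\in\N).
\end{equation}
Since $\N$ is closed under brackets, the forms $h,h'$ of any two connections satisfy
\begin{equation}\label{eq:hh}
h(u,w)=h'(w,u)\qquad(u,w\in\N).
\end{equation}

\begin{proposition}\label{prop:crit}
Every additive system satisfies \eqref{eq:P}. Conversely, a system that satisfies \eqref{eq:P} and has $r(m)<|m|$ for some $m$ is additive.
\end{proposition}

\begin{proof}
Suppose the system is additive, and let $w,\alpha$ be as in \eqref{eq:P}. Choose $B$ containing the site of $\alpha$ and so large that $w\in\N_B$. By \eqref{eq:factor} and \eqref{eq:add}, $w(\Sigma_B)=0$ on a dense open set. The partial derivatives of $\Sigma_B$ occurring in this equation do not depend on $x_\alpha$. Differentiation therefore gives $(\partial_\alpha\cdot w)(\Sigma_B)=0$. By \eqref{eq:add} and analyticity, $\partial_\alpha\cdot w\in\N$.

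\emph{A connection for the converse.}
By \eqref{eq:rho}, every channel has a nonzero relation. Moving classes shows that the $e_\beta$ outside any finite set of sites span $Q$. Define
\[
\nabla_\alpha\Big(\sum_\beta c_\beta e_\beta\Big)=\sum_\beta(\partial_\alpha c_\beta)e_\beta,
\]
using an expansion that avoids the site of $\alpha$. This is well defined by \eqref{eq:P}, and it is compatible with translations. Expansions avoiding two sites show that the $\nabla_\alpha$ commute. Also $\nabla_\alpha e_\beta=0$ when the two sites differ.

The difference $h(u,w)-h(w,u)$ vanishes for disjoint supports, and it vanishes on $\N\times\N$ by \eqref{eq:hh}. If $u\in\N$, we can change $w$ by a relation so that it avoids the support of $u$. So the difference vanishes on $\N\times T$. Changing $u$ in the same way shows that it vanishes everywhere. Hence
\begin{equation}\label{eq:closed}
\nabla_\alpha e_\beta=\nabla_\beta e_\alpha .
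\end{equation}

\emph{The space $M$.}
Let $M=\{z\in Q:\nabla_\alpha z=0\text{ for all }\alpha\}$. Unit translations restrict to commuting invertible real-linear operators $R_i$ on $M$. Elements of $M$ that are independent over $\R$ are independent over $K$. Indeed, differentiating a shortest $K$-linear dependence with one coefficient equal to $1$ shows that all its coefficients are constant.

We claim that $e_{0,a}$ lies in the $K$-span of $M$. Choose a basis of $Q$ among the classes away from the origin. In this basis each $\nabla_{0,b}$ differentiates coordinates. For $\alpha$ away from the origin and $e_\beta$ in the basis, we have $\nabla_{0,b}\nabla_\alpha e_\beta=0$, so the coordinates of $\nabla_\alpha e_\beta$ do not depend on $x_0$. The equations $\nabla_\alpha e_{0,a}=0$ therefore remain true when we substitute a generic constant $y\in X$ for $x_0$ in the coordinates of $e_{0,a}$. The resulting vectors $z(y)$ lie in $M$.

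These vectors lie in one finite-dimensional coordinate subspace. Within it, their $K$-span is defined by linear equations with coefficients independent of $x_0$. The vector $e_{0,a}$ satisfies these equations after every generic substitution $x_0=y$, so it satisfies them identically. This proves the claim.

\emph{The map $v$.}
Write $e_{0,a}=\sum_tf_{t,a}z_t$ with finitely many independent $z_t\in M$. Applying $\nabla_\alpha$ away from the origin shows that $f_{t,a}$ depends only on $x_0$. By \eqref{eq:closed}, $\partial_bf_{t,a}=\partial_af_{t,b}$. Let $U$ be the union of a maximal family of disjoint open balls in $X$ on which the denominators of the $f_{t,a}$ do not vanish. It is dense. Integrating on each ball gives $v$ with $\partial_av=\sum_tf_{t,a}z_t$. Translation yields
\[
e_{p,a}=\sum_tf_{t,a}(x_p)R^pz_t .
\]
Thus the Jacobian of $\Sigma_B$ is a matrix over $K_B$ whose kernel over $K$ is $\N\cap T_B$.

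By Lemma~\ref{lem:local} there is an $L$, independent of $B$, such that $\N\cap T_B$ annihilates $E_{B'}$ for all $B'$ as in \eqref{eq:add}. So $\partial E_{B'}/\partial x_B$ has this same kernel. Choose a basis of the kernel with coefficients in $K_B$. Evaluating it at a generic $x$ proves the forward implication in \eqref{eq:add}. The two Jacobians have the same generic rank, and for generic $x$ the second attains that rank at some $y$. This proves the reverse implication.
\end{proof}

\subsection{The Case of at Most One Free Hyperplane}\label{sec:one}
Call the hyperplane $H_i=\{p:p_i=0\}$ \emph{free} if, for some channel $a$, the classes $e_{p,a}$ with $p\in H_i$ are linearly independent.

\begin{proposition}\label{prop:one}
Suppose that at most one $H_i$ is free. If $r(m)<2|m|/\max_im_i$ for some shape with all sides at least two, then \eqref{eq:P} holds.
\end{proposition}

\begin{proof}
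Fix a box $B$ of shape $m$, and an axis $j$ such that no $H_i$ with $i\ne j$ is free. For each $i\ne j$ and each channel, choose a nonzero relation in that channel supported on $H_i$. Choose a surjective linear form $\ell:\Z^D\to\Z$ that is injective on each of these supports and nonzero on axis $j$.

\emph{Step 1: two connections.}
Apply Lemma~\ref{lem:local} in coordinates of which $\ell$ is one. For a sufficiently large $L$, the relations supported in $\{\ell>\ell(q)+L\}$ are spanned by relations whose coefficients do not involve $x_q$. By moving classes, the classes in this half-space span $Q$. For $\alpha$ at $q$ we can therefore define $\nabla^+_\alpha z$ by expanding $z$ in this half-space and differentiating the coefficients. Define $\nabla^-_\alpha$ in the same way from $\{\ell<\ell(q)-L\}$. Both connections are compatible with translations. Their forms satisfy
\begin{equation}\label{eq:sym}
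h^+(u,w)=h^-(w,u)\qquad(u,w\in T).
\end{equation}
To see this, note that both sides vanish when $\ell$ on the support of $w$ exceeds $\ell$ on the support of $u$ by more than $L$. They agree on $\N\times\N$ by \eqref{eq:hh}. Moving $w$ upwards gives agreement on $\N\times T$, and then moving $u$ downwards gives \eqref{eq:sym}.

Write $h=h^+$ and
\[
\Delta=\{p-q:\ h(\partial_{q,b},\partial_{p,a})\ne0\text{ for some }a,b\}.
\]
Then $\ell\le L$ on $\Delta$. For $i\ne j$, we can move $e_{p,a}$ upwards inside $p+H_i$. The coefficients produced involve only entries within a fixed distance of that hyperplane. Hence the coordinate $\delta_i$ is bounded on $\Delta$ for every $i\ne j$.

\emph{Step 2: every coordinate that is bounded on $\Delta$ vanishes on $\Delta$.}
Suppose that $\mu=\max_{\delta\in\Delta}|\delta_i|$ is finite and positive. Reversing axis $i$ if necessary, assume that $\delta_i=\mu$ occurs. Order the sites by $\ell$, breaking ties lexicographically. Each level of $\ell$ meets $\Delta$ in a finite set, because $\ell$ is nonzero on axis $j$. So there is a greatest $\delta\in\Delta$ with $\delta_i=\mu$. Choose $a,b$ with $h(\partial_{0,b},\partial_{\delta,a})\ne0$.

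Let $F^-$ and $F^+$ be the first and last layers of $B$ along axis $i$. They are disjoint. The fields using only channel $a$ on $F^-$ and channel $b$ on $F^+$ form a space of dimension $2|m|/m_i>r(m)$. This space contains a nonzero $w$ in the $K$-span of $\N_B$. By \eqref{eq:h} and \eqref{eq:sym},
\begin{equation}\label{eq:outside}
h(\partial_\alpha,w)=h(w,\partial_\alpha)=0\qquad\text{for all $\alpha$ outside $B$.}
\end{equation}

If the support of $w$ meets $F^-$, let $p$ be its least site there, and put $q=p-\delta\notin B$. For any other site $p'$ of the support, $p'-q$ either has $i$th coordinate above $\mu$, or has $i$th coordinate $\mu$ and exceeds $\delta$. So $p'-q\notin\Delta$, and $h(\partial_{q,b},w)$ has exactly one nonzero term. If the support lies in $F^+$, take its greatest site $p$ and put $q=p+\delta\notin B$. Then $h(w,\partial_{q,a})$ has exactly one nonzero term. Both cases contradict \eqref{eq:outside}.

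It follows that $\Delta$ is contained in axis $j$.

\emph{Step 3: the form $h$ is symmetric.}
The alternating form
\[
\kappa(u,w)=h(u,w)-h(w,u)=h^+(u,w)-h^-(u,w)
\]
vanishes for $w\in\N$ by \eqref{eq:h}. It therefore descends to $Q\times Q$. By Step 2, $\kappa(e_\alpha,e_\beta)=0$ when $\alpha$ and $\beta$ lie on different lines parallel to axis $j$.

Fix such a line. Let $Q'$ be the span of all classes off the line, and let $V_t\subseteq Q/Q'$ be spanned by the classes at its $t$th site. Suppose that $\dim(V_0+V_1)\ge2$. On each parallel line through $B$ we could then choose two classes in $B$ that are independent modulo all other lines. This would give $\rho(m)\ge2|m|/m_j$, contrary to \eqref{eq:rho}. Hence $\dim(V_0+V_1)\le1$. By translation, the $V_t$ are all zero or all equal to one line, so $\dim Q/Q'\le1$.

Let $\alpha,\beta$ lie on the fixed line. Both $e_\alpha$ and $e_\beta$ pair to zero with $Q'$ under $\kappa$. Either $e_\alpha\in Q'$ or $e_\beta\in Ke_\alpha+Q'$. In both cases $\kappa(e_\alpha,e_\beta)=0$. Thus $\kappa=0$.

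\emph{Step 4: conclusion.}
Now $\Delta=-\Delta$, so $|\ell|\le L$ on $\Delta$, and $\delta_j$ is bounded as well. Step 2 gives $\Delta\subseteq\{0\}$. For $w,\alpha$ as in \eqref{eq:P}, we obtain $\omega(\partial_\alpha\cdot w)=-h(\partial_\alpha,w)=0$.
\end{proof}

\subsection{The Case of Two Free Hyperplanes}
\begin{proposition}\label{prop:two}
Suppose that $H_1$ and $H_2$ are free, and put
\[
g(m)=(m_1+m_2-1)\,m_3\cdots m_D .
\]
Then $r(m)\ge g(m)$ for every $m$. If equality holds for some shape with all sides at least two, then \eqref{eq:P} holds.
\end{proposition}

\begin{proof}
\emph{Step 1: the inequality.}
We have $\dim Q_{A\cup B}+\dim Q_{A\cap B}\le\dim Q_A+\dim Q_B$. Applied to a box and a unit translate of it, this shows that $\rho$ is concave in each side. Its increments in $m_i$ are therefore at least $\lim_{m_i\to\infty}\rho(m)/m_i$. Freeness of $H_2$ and $H_1$ makes this limit at least $m_3\cdots m_D$ for $i=1$ and $i=2$, respectively. Also $\rho(1,1,m_3,\dots,m_D)\ge m_3\cdots m_D$. Hence $r\ge\rho\ge g$.

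\emph{Step 2: the relations in the case of equality.}
Assume that $r(m)=g(m)$ with all $m_i\ge2$. The function $\rho-g$ is nonnegative and concave in each side, hence nondecreasing. It vanishes at $m$, so it vanishes on $\{1,2\}^D$. Concavity then gives $\rho=g$ for all shapes.

For $B$ of shape $m$, the equality $\rho(m)=r(m)$ says that $\N_B$ spans $\N\cap T_B$. So this space is stable under differentiation in variables outside $B$. The same holds for every box with sides at most two, because it is an intersection of translates of $B$.

A single site has $\rho=1$. Number the channels so that $e_{p,1}\ne0$, and abbreviate $e_{p,1}$ and $\partial_{p,1}$ to $e_p$ and $\partial_p$. For $b>1$ there are relations
\[
z_{p,b}=\partial_{p,b}-f_b(x_p)\partial_p .
\]
Here the coefficient depends only on $x_p$, by the stability just proved.

From now on we display only the first two coordinates of a site. The square $C=\{00,10,01,11\}$ has $\rho=3$, so it supports a unique nonzero relation $u$ in channel $1$, up to a factor. Normalize one coefficient to $1$. Stability then shows that all coefficients lie in $K_C$. Classes at adjacent sites are independent, so the support $S$ of $u$ contains two opposite corners. After reversing an axis, we may assume that $00,11\in S$.

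The $z_{p,b}$ and the translates of $u$ are linearly independent. A box of any shape $l$ contains
\[
(k-1)|l|+(l_1-1)(l_2-1)l_3\cdots l_D=k|l|-g(l)
\]
of them. They therefore form a basis of $\N$.

\emph{Step 3: the four squares at a site.}
For $s\in C$ let $u_s$ be the translate of $u$ by $-s$. Let $\gamma_s$ be its coefficient at the origin, and put $\eta_s=\omega(\partial_0\cdot u_s)$. Thus $\gamma_s\ne0$ exactly when $s\in S$. We claim that
\begin{equation}\label{eq:eta}
\eta_s=\gamma_s\eta\qquad(s\in C)
\end{equation}
for a single $\eta\in Q$.

The bracket of two translates of $u$ lies in $\N$, and only derivatives at sites common to their squares contribute to it. Diagonally opposite squares share one site, which gives
\begin{equation}\label{eq:diag}
\gamma_{00}\eta_{11}=\gamma_{11}\eta_{00},\qquad
\gamma_{10}\eta_{01}=\gamma_{01}\eta_{10}.
\end{equation}
Put $\eta=\eta_{00}/\gamma_{00}$ and $\zeta_s=\eta_s-\gamma_s\eta$. Then $\zeta_{00}=\zeta_{11}=0$ and $\gamma_{10}\zeta_{01}=\gamma_{01}\zeta_{10}$. The squares of $u_{10}$ and $u_{00}$ share the sites $00$ and $01$. Their bracket gives
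\[
(\gamma_{10}\eta_{00}-\gamma_{00}\eta_{10})
+\sigma^{01}(\gamma_{11}\eta_{01}-\gamma_{01}\eta_{11})=0,
\]
that is,
\begin{equation}\label{eq:adj}
\gamma_{00}\zeta_{10}=\sigma^{01}(\gamma_{11}\zeta_{01}).
\end{equation}
There are three possibilities.
\begin{itemize}
\item $|S|=2$. The classes on the support of $u_{10}$ span $Ke_{(-1,0)}$, and those on the support of $u_{01}$ span $Ke_{(0,-1)}$. Here $\zeta_{10}=\eta_{10}$ and $\zeta_{01}=\eta_{01}$. The two sides of \eqref{eq:adj} thus lie in the independent lines $Ke_{(-1,0)}$ and $Ke_0$, so both vanish.
\item $|S|=3$. Exactly one of $\gamma_{10},\gamma_{01}$ vanishes. Hence one of $\zeta_{10},\zeta_{01}$ vanishes, and by \eqref{eq:adj} so does the other.
\item $|S|=4$. The five classes $e_0,e_{(\pm1,0)},e_{(0,\pm1)}$ span the classes of the surrounding $3\times3$ square. That square has $\rho=5$, so they are independent. The spans of two diagonally opposite $2\times2$ squares therefore meet in $Ke_0$. By \eqref{eq:diag}, every $\eta_s$ lies in $Ke_0$. The two sides of \eqref{eq:adj} lie in $Ke_0$ and $Ke_{(0,1)}$, so both vanish.
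\end{itemize}
This proves \eqref{eq:eta}.

\emph{Step 4: conclusion.}
Let $w\in\N$ have no component at the origin, and expand it in the basis of Step 2. No $z_{0,b}$ occurs, and the coefficients $\lambda_s$ of the $u_s$ satisfy $\sum_s\lambda_s\gamma_s=0$. The remaining basis elements do not depend on $x_0$. Hence
\[
\omega(\partial_0\cdot w)=\sum_s\lambda_s\eta_s=0.
\]
For the other channels, $\partial_{0,b}\cdot w=[z_{0,b},w]+f_b\,\partial_0\cdot w\in\N$. Translation gives \eqref{eq:P}.
\end{proof}

\subsection{General $D$-Dimensional Case}
\begin{theorem}[Exact Threshold]\label{thm:main}
Let $D\ge2$, and let $m$ be a shape with all sides at least two. Every composition system that is not additive satisfies
\[
d(m)\ge r(m)\ge\theta(m),
\]
with $\theta$ as in \eqref{eq:theta}. For each such $m$ there is a non-additive system with $X=\R$, polynomial operations and $d(m)=\theta(m)$.
\end{theorem}

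\begin{proof}
Let $n\ge n'$ be the two largest sides, and suppose that $r(m)<\theta(m)$. Note that $\theta(m)\le2|m|/n\le|m|$. If at most one hyperplane is free, Proposition~\ref{prop:one} gives \eqref{eq:P}. Otherwise renumber the axes so that $H_1$ and $H_2$ are free. Then
\[
g(m)=|m|\Big(1-\big(1-\tfrac1{m_1}\big)\big(1-\tfrac1{m_2}\big)\Big)
\ge|m|\,\frac{n+n'-1}{nn'}\ge\theta(m)-1\ge r(m).
\]
So equality holds in Proposition~\ref{prop:two}, which again gives \eqref{eq:P}. By Proposition~\ref{prop:crit} the system is additive.

The next two sections construct the systems attaining the bound.
\end{proof}

\begin{corollary}
A non-additive system either has $r(m)\ge|m|$ for every shape, or has
\[
r(n,\dots,n)=\gamma n^{D-1}+O(n^{D-2})
\]
for an integer $\gamma\ge2$.
\end{corollary}

\begin{proof}
If the first alternative fails, Theorem~\ref{thm:growth} shows that $r(n,\dots,n)$ is eventually an integer polynomial of degree at most $D-1$. By Theorem~\ref{thm:main} it exceeds $2n^{D-1}-n^{D-2}$.
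\end{proof}

\section{Line Scans as an Extremal Case}
Suppose that $n>n'$, and number the axes so that $m_1=n$.

\paragraph{Definition of the system:}
On each line parallel to axis $1$, compose the pairs $(1,x_p)$ as in Section~\ref{sec:1d}. The state is the list of the resulting pairs. The operation $\circ_1$ composes corresponding pairs, and every other $\circ_i$ concatenates lists. These operations are associative and satisfy interchange. The state dimension is $2|m|/m_1=\theta(m)$.

\paragraph{Failure of additivity:}
Place the field $w$ of \eqref{eq:w} on four consecutive sites of a line. It is a relation with no component at the second site. In any box containing these sites, the first component of the state of that line has the form $a'+A'(a+Aa'')$. Here $a',A',a''$ depend only on the other entries, and $A'$ is the product of the preceding ones. The field $\partial_2\cdot w$ sends this component to $A'x_1/x_2\ne0$. Thus \eqref{eq:P} fails, and the system is not additive by Proposition~\ref{prop:crit}.

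\section{Iterated Sums as an Extremal Case}\label{sec:sum}
Suppose that $n=n'$, and number the axes so that $m_1=m_2=n$. Write a site as $(i,j,z)$, where $z$ collects the remaining coordinates.

\paragraph{Definition of the system:}
For an array of any shape, store the line sums of every layer and one further number:
\[
s_{j,z}=\sum_ix_{i,j,z},\qquad t_{i,z}=\sum_jx_{i,j,z},\qquad
\tau=\sum_z\ \sum_{i<i',\ j<j'}x_{i,j,z}\,x_{i',j',z}.
\]
The state space is the vector space of triples $(s,t,\tau)$ with $\sum_js_{j,z}=\sum_it_{i,z}$ for all $z$. At the shape $m$ its dimension is
\[
(2n-1)|m|/n^2+1=\theta(m).
\]

\paragraph{Composition rules:}
Let $(s,t,\tau)$ precede $(s',t',\tau')$.
\begin{itemize}
\item \textbf{Axis $1$:} add $s$ and $s'$, concatenate $t$ and $t'$, and take $\tau+\tau'+\sum_z\sum_{j<j'}s_{j,z}s'_{j',z}$ as the last component.
\item \textbf{Axis $2$:} do the same with the roles of $s$ and $t$ exchanged.
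\item \textbf{Other axes:} concatenate the lists of layers, and take $\tau+\tau'$.
\end{itemize}
Each rule computes the state of the concatenated array. So associativity and interchange hold for states of arrays. Every admissible pair $(s,t)$ comes from an array, and $\tau$ enters all rules additively. The laws therefore hold on the whole state space.

\paragraph{Failure of additivity:}
Work in one layer, and put
\[
\square_p=\partial_p-\partial_{p+(1,0)}-\partial_{p+(0,1)}+\partial_{p+(1,1)}.
\]
This field preserves all line sums. The derivative $\partial_p\tau$ is the sum of the entries that strictly precede $p$ in both coordinates or strictly follow it in both. Taking the second difference gives
\[
\square_p(\tau)=x_p+x_{p+(1,1)}
\]
in every box containing the four sites. Let $u=\square_{(0,0)}+\square_{(-1,0)}$ and $u'=\square_{(3,0)}$. Neither has a component at the origin. The function $u(\tau)$ contains $x_0$ with coefficient $1$, while $u'(\tau)$ is nonzero and does not involve $x_0$. Hence
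\[
w=u-\frac{u(\tau)}{u'(\tau)}\,u'
\]
is a relation with no component at the origin, and $(\partial_0\cdot w)(\tau)=-1$. So \eqref{eq:P} fails. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
Formula \eqref{eq:theta} gives the exact cost of leaving the commuting-generator model, in every dimension and at every shape with sides at least two. Below it, neither nonlinear operations nor content-dependent operators produce any new local behavior in the interior of an array. For images, an optimal way out is to run the one-dimensional rule of \cite{G1} on every line in the longer direction. For cubes in three or more dimensions, line sums together with one quadratic statistic are strictly cheaper. Above the threshold, no growth rate between $n^{D-1}$ and $n^D$ is possible.

These results concern exact analytic composition near generic inputs. They do not cover piecewise-defined rules such as max pooling, or rules for which interchange holds only approximately.

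\end{document}
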